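# Bounding the dimensionality of convex combinations of classifiers: all local minima of a perturbed margin cost are sparse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the number of base classifiers used by a convex combination that locally minimizes a piecewise linear, possibly nonconvex, cost of the margins. Koltchinskii, Panchenko and Lozano observed that the algorithm DOOM-LP makes this number small, although linear programming guarantees only a bound of the order of the sample size $n$. We show that the order $n$ is attained, but that a small random perturbation of the margins makes all strict local minimizers sparse simultaneously, for every sample. Their dimension and the logarithm of their number are controlled by the entropy equation that defines the $\psi$-bounds on the generalization error. For a base class of VC-dimension $\nu$ and a perturbation of size $\sigma$, the dimension is $O((\sqrt n/\sigma)^{2\nu/(2\nu+1)})$, and the exponent is sharp. We also bound the dimension of each local minimizer in terms of its own margins.

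*AMS subject classification:* primary 62G05, secondary 60E15, 90C26

*Keywords and phrases:* combined classifier, margin, approximate dimension, local minimum, linear programming, random perturbation, entropy, boosting

## 1. Introduction

Suppose that we are given training examples $(X_1,Y_1),\dots,(X_n,Y_n)$ in $S\times\{-1,1\}$, with empirical distribution $P_n$, and functions $h_1,\dots,h_T$ from a base class $\mathcal H$. Each vector $w$ in the simplex $\Sigma:=\{w\in\mathbb R^T: w_k\ge0,\ \sum_k w_k=1\}$ defines a combined classifier $f_w:=\sum_k w_kh_k$, with margins $Y_if_w(X_i)$. We call the number $d(w)$ of nonzero weights the *dimension* of $w$.

Following Schapire, Freund, Bartlett and Lee [16] and Koltchinskii and Panchenko [9], the generalization error of $f_w$ is usually bounded in terms of the fraction of margins below a level $\delta$ and a complexity term. Koltchinskii, Panchenko and Lozano [11] proved that, if Dudley's entropy integral is bounded by $\psi$, one can take as the complexity term the solution $\varepsilon_n^\psi(\delta)$ of
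$$\varepsilon=\frac{\psi(\delta\sqrt\varepsilon)}{\delta\sqrt n}.\tag{1.1}$$
They also obtained a bound that balances the margins against the *approximate dimension* $d(f;\Delta)$. This is the least number of terms that can remain in a representation of $f$ after terms of total absolute weight at most $\Delta$ are discarded. Further bounds of this kind are in [10], and recent sharp margin bounds are in [8, 12].

These results treat the dimension and the margins as two separate characteristics of a classifier. An observation in Section 4.4 of [11] suggests that, for classifiers produced by optimization, they are related. The algorithm DOOM-LP of Lozano and Koltchinskii uses a sequence of linear programs to search for a local minimum of $\sum_i\varphi(Y_if_w(X_i))$, where, up to normalization,
$$\varphi(u)=\min\{(\delta-u)_+,\delta\}.\tag{1.2}$$
This cost does not penalize the dimension, and yet in the experiments it set many weights to zero. The count of basic variables offered in [11] gives only a bound larger than $n$. This leads to our question: *how large can the dimension of a local minimizer of a margin cost be?*

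General representer theorems (see Boyer et al. [5]) also give bounds of order $n$. Grønlund, Larsen and Mathiasen [6] showed how to replace any combination by a sparse one with nearly the same margins, but this says nothing about the minimizers themselves. Sublinear bounds for exact minimizers are known in convex regression problems. Meyer and Woodroofe [15] obtained the order $n^{1/3}$ for monotone regression by relating the dimension to Stein's degrees of freedom, and Li and Zhu [14] established a similar relation for $\ell_1$-constrained quantile regression. Belloni and Chernozhukov [4] bounded the support in quantile regression, assuming a sparse true model and conditions on the design. These arguments concern the solution of a convex problem. The cost (1.2) is not convex, and we do not know which of its local minima an algorithm will reach.

We show that without further assumptions the answer is of order $n$, even for the approximate dimension and a very small base class. We then follow the idea of smoothed analysis (Spielman and Teng [17]) and shift each margin by an independent random amount of order $\sigma$. With high probability, *every* strict local minimizer then has dimension of order at most
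$$1+n\,\varepsilon_n^\psi(\sigma).$$
Thus equation (1.1) also governs the dimension. This holds for every sample and every piecewise linear cost whose breakpoints are at least $\sigma$ apart. The constants do not depend on $T$, on the slopes or on the number of pieces. To our knowledge, no sublinear bound of this generality was known for nonconvex costs. The proof writes the expected number of local minimizers as an integral, in the manner of the Kac–Rice formula [3]. It compares this integral with those of auxiliary convex problems, each of which has at most one strict minimizer.

Section 2 states the results and Section 3 proves them. In Section 4 we show that they apply to the output of DOOM-LP.

## 2. Local minimizers and their dimensions: main results

Except in Theorem 4, the sample and the classifiers are fixed and arbitrary. In particular, $h_1,\dots,h_T$ may have been produced from the sample by Adaboost. Negative weights are covered by adding the functions $-h_k$ to the list. Let $M$ be the matrix with entries $M_{ik}:=Y_ih_k(X_i)$, so that $Mw$ is the vector of margins, and let $\mathcal F:=\{f_w:w\in\Sigma\}$.

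Fix $\sigma>0$. Let $\varphi$ be a continuous piecewise linear function whose breakpoints $\beta_1<\dots<\beta_L$ satisfy $\beta_{j+1}-\beta_j\ge\sigma$. For the cost (1.2) this means $\sigma\le\delta$. Let $\xi_1,\dots,\xi_n$ be i.i.d. with a positive density $p$ such that
$$|\log p(x)-\log p(y)|\le|x-y|/\sigma.\tag{2.1}$$
The logistic and Laplace densities of scale $\sigma$ are examples. For a fixed $c\in\mathbb R^T$ define the *perturbed cost*
$$R(w):=\sum_{i=1}^n\varphi\big((Mw)_i-\xi_i\big)+\langle c,w\rangle,\qquad w\in\Sigma.$$

A linear term of this kind was proposed in [11] as a penalty. Here it serves only to break ties. We show in Lemma 2 that if $c$ lies outside a finite union of hyperplanes not depending on $\xi$, then all local minimizers of $R$ are strict. We call such $c$ *generic*; it can be arbitrarily small.

Let $\mathcal W$ be the set of strict local minimizers of $R$ on $\Sigma$, and put
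$$Z:=\sum_{w\in\mathcal W}e^{d(w)-1}.$$
We write $N_{Q}(\mathcal F,u)$ for the covering number of $\mathcal F$ in $L_2(Q)$, and $H_Q:=\log N_Q$. For bounded $B\subset\mathbb R^n$, let $\omega(B):=\mathbb E\sup_{u\in B}\langle g,u\rangle$, where $g$ is a standard Gaussian vector. The letter $A$ denotes absolute constants.

**Theorem 1.** *Suppose that*
$$\int_0^xH_{P_n}^{1/2}(\mathcal F,u)\,du\le\psi(x),\qquad x>0,$$
*and let $\varepsilon>0$ satisfy $\psi(\sigma\sqrt\varepsilon)\le\sigma\sqrt n\,\varepsilon$; for instance, $\varepsilon=\varepsilon_n^\psi(\sigma)$. Then for all $t>0$*
$$\mathbb P\{\log Z\ge An\varepsilon+2t\}\le e^{-t}.$$
*The same bound holds with $\omega(M\Sigma)/\sigma$ in place of $n\varepsilon$.*

The sum $Z$ dominates both its largest term and its number of terms, which gives the following.

**Corollary 1.** *Let $c$ be generic. With probability at least $1-e^{-t}$, every local minimizer of $R$ satisfies*
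$$d(w)\le1+An\varepsilon+2t,$$
*and there are at most $\exp\{An\varepsilon+2t\}$ local minimizers.*

**Example 1.** Suppose that the functions in $\mathcal H$ take values in $[-1,1]$ and that, for all probability measures $Q$,
$$N_Q(\mathcal H,u)\le Ku^{-V},\qquad0<u\le1.\tag{2.2}$$
Then $H_Q(\mathrm{conv}(\mathcal H),u)\le Cu^{-\alpha}$, where $\alpha:=2V/(V+2)$ and $C=C(K,V)$ ([18], Theorem 2.6.9). Taking $\psi(x)=Cx^{1-\alpha/2}$, we obtain, with probability at least $1-e^{-t}$ and for all $w\in\mathcal W$,
$$d(w)\le1+C\Big(\frac{\sqrt n}{\sigma}\Big)^{\gamma}+2t,\qquad\gamma:=\frac{2\alpha}{\alpha+2}=\frac V{V+1}.\tag{2.3}$$
The main term, divided by $n$, is the $\gamma$-bound of [9, 11] at the level $\sigma$. For a class of $\{-1,1\}$-valued functions of VC-dimension $\nu$ one can take $V=2\nu$ by [7]. For decision stumps in a fixed dimension, $V=2$ and the main term is $C(n/\sigma^2)^{1/3}$.

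**Example 2.** For arbitrary functions $h_1,\dots,h_T$ with values in $[-1,1]$ we have $\omega(M\Sigma)\le\sqrt{2n\log T}$. So, with the same probability, $d(w)\le1+A\sqrt{n\log T}/\sigma+2t$ for all $w\in\mathcal W$.

Theorem 1 and Theorem 3 below follow from a more general statement. Let $\ell_1,\dots,\ell_n$ be independent random continuous piecewise linear functions. The function $\ell_i$ has nonrandom slopes $\kappa_{i0},\dots,\kappa_{iL_i}$, listed from left to right, and random breakpoints $b_{i1}<\dots<b_{iL_i}$, where $b_{ij}$ has a density $p_{ij}$. Put
$$s_i(u):=\mathrm{card}\{j:b_{ij}\le u\},\qquad\pi_{ij}(u):=\mathbb P\{s_i(u)=j\}.$$
Suppose that for some $\tau>0$ and some intervals $U_i$
$$0<\tau p_{ij}(u)\le\pi_{i,j-1}(u)\wedge\pi_{ij}(u),\qquad u\in U_i,\quad1\le j\le L_i.\tag{2.4}$$
Let $U:=\prod_iU_i$. Let $Z_U$ be the sum of $e^{d(w)-1}$ over those strict local minimizers $w\in\Sigma$ of $\sum_i\ell_i((Mw)_i)+\langle c,w\rangle$ for which $Mw\in U$.

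**Theorem 2.** *Assume (2.4). If $M\Sigma\cap U$ is the union of $N$ Borel sets $B$, each of Euclidean diameter at most $r$ and with $\omega(B)\le\bar\omega$, then*
$$\mathbb E Z_U^{1/2}\le N\exp\Big\{A\Big(\frac{\bar\omega}\tau+\frac{r^2}{\tau^2}\Big)\Big\}.$$

The bound (2.3) does not improve when most of the examples have large margins. Our next result corrects this. Let
$$m(w):=\mathrm{card}\{i:\ Y_if_w(X_i)<\beta_L+\xi_i\}.$$
For (1.2), this is the number of examples on which $f_w$ incurs a positive cost.

**Theorem 3.** *Let $\mathcal H$ be as in Example 1 and let $\sigma\le1$. There is $C=C(K,V)$ such that, for all $t>0$, with probability at least $1-e^{-t}$ every $w\in\mathcal W$ satisfies*
$$d(w)\le C\Big[\Big(\frac{\sqrt{m(w)}}\sigma\Big)^\gamma+\sigma^{-\alpha}\log^2\frac{en}\sigma+t\Big].$$

In particular, a local minimizer with no margin errors has a dimension that grows at most like $\log^2n$.

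The exponent $\gamma$ cannot be improved, even for binary classifiers, the cost (1.2) and the approximate dimension.

**Theorem 4.** *For every integer $\nu\ge1$ there is $a>0$ with the following property. For all $n$ and $0<\sigma\le1/15$ there exist a class $\mathcal H=\{h_1,\dots,h_T\}$ of $\{-1,1\}$-valued functions of VC-dimension at most $\nu$, a distribution $P$ and $\delta\in[1/3,1)$ for which the following holds. Let the sample be i.i.d. from $P$, let $\varphi$ be given by (1.2), let the $\xi_i$ be centered logistic of scale $\sigma$, and let $\|c\|_\infty\le\sigma$. Then, with probability at least $1/2$, $R$ has a local minimizer $w$ with*
$$d(f_w;1/4)\ge a\min\Big\{\Big(\frac{\sqrt n}\sigma\Big)^{2\nu/(2\nu+1)},\ \sqrt n\Big\}.$$

Thus, for $V=2\nu$, the bound (2.3) has the right order in both $n$ and $\sigma$ when $n^{-1/(4\nu)}\le\sigma\le1/15$. We do not claim sharpness for smaller $\sigma$, for the number of minimizers, or for the logarithm in Theorem 3.

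The last example shows that a perturbation is necessary, and that a bounded density cannot replace condition (2.1).

**Example 3.** Let $S=\{0,1,\dots,N\}$ with $N\ge5$. Let $h_0:=I_{\{0\}}$ and $h_j:=I_{S\setminus\{0,j\}}$ for $1\le j\le N$. These functions are linearly independent. They satisfy (2.2) with $V=2$ and $K=3$, because $h_j$ is within $u$ of $I_{S\setminus\{0\}}$ in $L_2(Q)$ unless $Q\{j\}>u^2$.

The sample contains the point $0$ once and every other point $r$ times, all with label $1$. Take the cost (1.2) with $\delta\in[2/3,3/4]$ and $c=0$. Suppose that all $\xi_i$ lie in $[-\sigma,0]$, where $\sigma\le1/3$. The margins are nonnegative, so $R$ is convex. Let $b_j:=\delta+\max\{\xi_i:X_i=j\}$. With $s:=1-w_0$, the margin at $j\ge1$ is $u_j=s-w_j$, and $\sum_{j\ge1}u_j=(N-1)s$. Hence
$$R(w)\ge b_0-1+\sum_{j=1}^N\Big[(b_j-u_j)_++\frac{u_j}{N-1}\Big].\tag{2.5}$$
The right side is minimal only at $u_j=b_j$.

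Suppose that $\Gamma:=\sum_{j\ge1}(\delta-b_j)\le1/3$. The margins $u_j=b_j$ are then given by $s=(N\delta-\Gamma)/(N-1)\in(\delta,1)$ and $w_j=s-b_j\ge1/(3N)$. At this point (2.5) is an equality, since $b_0+s\ge1$. So this $w$ is the only minimizer, and $d(f_w;1/6)\ge N/2$.

With no perturbation and $r=1$, we get $d(f_w;1/6)\ge(n-1)/2$. If the $\xi_i$ are uniform on $[-\sigma,0]$ and $r=\lceil6N\sigma\rceil$, then $\mathbb E\Gamma=N\sigma/(r+1)\le1/6$. For fixed $\sigma$, the dimension is then of order $n^{1/2}$ with probability at least $1/2$. Under a logistic perturbation it is $O(n^{1/3})$, by (2.3).

## 3. Proofs of the main results

**Proof of Theorem 1.** We apply Theorem 2 to $\ell_i(u)=\varphi(u-\xi_i)$ with $U_i=\mathbb R$. Here $p_{ij}(u)=p(u-\beta_j)$. Each of $\pi_{i,j-1}(u)$ and $\pi_{ij}(u)$ is the integral of $p$ over an interval of length at least $\sigma$ with an endpoint at $u-\beta_j$. By (2.1), such an integral is at least $(1-e^{-1})\sigma p(u-\beta_j)$. So (2.4) holds with $\tau=\sigma/2$.

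Euclidean distances in $M\Sigma$ are $\sqrt n$ times the $L_2(P_n)$-distances in $\mathcal F$. Let $x:=\sigma\sqrt\varepsilon$. Then
$$\tfrac x2H_{P_n}^{1/2}(\mathcal F,x/2)\le\psi(x)\le x\sqrt{n\varepsilon}.$$
Therefore $M\Sigma$ is a union of at most $e^{4n\varepsilon}$ sets of diameter at most $r=\sigma\sqrt{n\varepsilon}$. By Dudley's inequality ([18], Corollary 2.2.8), each of them satisfies $\omega(B)\le A\sqrt n\,\psi(x)\le A\sigma n\varepsilon$. Theorem 2 gives $\mathbb EZ^{1/2}\le e^{An\varepsilon}$, and Markov's inequality proves the first claim.

For the second claim, put $\bar\omega:=\omega(M\Sigma)$ and $r^2:=\sigma\bar\omega$. Sudakov's inequality ([13], Theorem 3.18) gives a covering of $M\Sigma$ by $N$ balls of radius $r/2$ with $\log N\le A\bar\omega^2/r^2=A\bar\omega/\sigma$. (If $\bar\omega=0$, then $M\Sigma$ is a point and $N=1$.) Theorem 2 applies again. ∎

**Proof of Theorem 2.** In this proof $R(w):=\sum_i\ell_i((Mw)_i)+\langle c,w\rangle$.

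*Step 1. Description of the minimizers.* Let $J\subset\{1,\dots,T\}$ and $I\subset\{1,\dots,n\}$, with $|J|=|I|+1$. Call $(J,I)$ a *basis* if for every $y\in\mathbb R^I$ the system
$$w_k=0\ \ (k\notin J),\qquad\sum_kw_k=1,\qquad(Mw)_i=y_i\ \ (i\in I)$$
has a unique solution $w^{J,I}(y)$. The functions $\ell_i$ are independent and their breakpoints have densities. So the following holds almost surely:

(G) For every basis and every choice of breakpoints $y_i$ of $\ell_i$, $i\in I$, no margin $(Mw^{J,I}(y))_i$ with $i\notin I$ is a breakpoint of $\ell_i$.

A *pattern* is a triple $(J,I,s)$, with $s\in\prod_i\{0,\dots,L_i\}$, that satisfies three conditions:

* $(J,I)$ is a basis;
* $s_i\ge1$ and $\kappa_{i,s_i-1}<\kappa_{i,s_i}$ for all $i\in I$;
* the function
$$\Psi(z):=\langle c,z\rangle+\sum_{i\notin I}\kappa_{i,s_i}(Mz)_i+\sum_{i\in I}\max\{\kappa_{i,s_i-1}(Mz)_i,\ \kappa_{i,s_i}(Mz)_i\}$$
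is positive for all $z\ne0$ such that $\sum_kz_k=0$ and $z_k\ge0$ for $k\notin J$.

The set of patterns is finite and nonrandom. Let $\mathcal X$ be the set of all $(J,I,s,y)$, where $(J,I,s)$ is a pattern and $y\in\mathbb R^I$ is such that $w^{J,I}_k(y)>0$ for all $k\in J$. Integration over $\mathcal X$ means summation over the patterns and Lebesgue integration in $y$; there is no integration when $I=\emptyset$.

Assume (G), and let $w$ be a strict local minimizer with support $J$. Let $I_0$ be the set of those $i$ for which $(Mw)_i$ is a breakpoint where the slope of $\ell_i$ increases. Suppose that some $z\ne0$ supported on $J$ satisfies $\sum_kz_k=0$ and $(Mz)_i=0$ for all $i\in I_0$. Then $x\mapsto R(w+xz)$ is concave near $0$, so it cannot have a strict minimum there.

Hence no such $z$ exists, and some $I\subset I_0$ forms a basis with $J$. By (G), $I$ is exactly the set of indices whose margins are at breakpoints. Put $s_i:=s_i((Mw)_i)$ and $y:=((Mw)_i)_{i\in I}$. Then $R(w+z)=R(w)+\Psi(z)$ for small $z$, so $(J,I,s,y)\in\mathcal X$. We denote this point by $[w]$. Note that $|I|=d(w)-1$.

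For a point of $\mathcal X$, write $u:=Mw^{J,I}(y)$ and define
$$D(J,I,s,y):=\prod_{i\in I}p_{i,s_i}(u_i)\prod_{i\notin I}\pi_{i,s_i}(u_i).$$
A given pattern belongs to at most one minimizer. That minimizer must have $y=(b_{i,s_i})_{i\in I}$, and it must satisfy $s_i(u_i)=s_i$ for $i\notin I$. Conditioning on $y$ and using independence, we get, for every measurable $\chi\ge0$ on $\mathcal X$,
$$\mathbb E\sum_w\chi([w])\le\int_{\mathcal X}\chi D,\tag{3.1}$$
where the sum is over the strict local minimizers.

*Step 2. An auxiliary convex problem.* Fix a nonempty set $B$ of the covering and a point $v\in B$. Put
$$\lambda:=30/\tau,\qquad\Lambda:=31/\tau,\qquad F(x):=(1+e^{-x})^{-1}.$$
If $1\le j\le L_i$ and $\kappa_{i,j-1}<\kappa_{ij}$, let $q_{ij}:=\pi_{i,j-1}(v_i)\wedge\pi_{ij}(v_i)$. For all other $j$, let $q_{ij}:=0$. We define independent random *convex* functions $\ell_i^*$, with labeled pieces, as follows.

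* With probability $q_{ij}$, the function $\ell_i^*$ has two pieces, labeled $j-1$ and $j$, with slopes $\kappa_{i,j-1}$ and $\kappa_{ij}$. Its breakpoint is labeled $j$ and has distribution function $F(\lambda(\cdot-v_i))$.
* With probability $\rho_{ij}:=\pi_{ij}(v_i)-(q_{ij}+q_{i,j+1})/2\ge0$, it has a single piece, labeled $j$, with slope $\kappa_{ij}$.

These probabilities add up to $1$. The probability that $u$ is interior to a piece labeled $j$ is
$$\pi^*_{ij}(u)=\rho_{ij}+q_{ij}F(\lambda(u-v_i))+q_{i,j+1}F(-\lambda(u-v_i)).$$
The density of a breakpoint labeled $j$ is $p^*_{ij}(u)=q_{ij}\lambda F'(\lambda(u-v_i))$. Note that $\pi_{ij}^*(v_i)=\pi_{ij}(v_i)$. Thus the slopes at $v$ have the same distribution as in the original problem, while the convex breakpoints are denser near $v$.

Define $D^*$ in the same way as $D$, using $p^*$ and $\pi^*$.

**Lemma 1.** $\int_{\mathcal X}D^*\le1$.

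**Proof.** For a fixed pattern, the integral of $D^*$ in $y$ is the probability that all of the following hold:

* each $\ell_i^*$ with $i\in I$ has a breakpoint $y_i$ labeled $s_i$;
* $w:=w^{J,I}(y)$ is positive on $J$;
* for each $i\notin I$, the margin $(Mw)_i$ is interior to a piece of $\ell_i^*$ labeled $s_i$.

On this event, the increment of the convex function $\sum_i\ell_i^*((M\,\cdot)_i)+\langle c,\cdot\rangle$ at $w$ equals $\Psi(z)$ for small $z$. So $w$ is its only minimizer on $\Sigma$. The minimizer and the labeled functions $\ell_i^*$ determine $J$, $I$ and $s$. Hence the events corresponding to different patterns are disjoint. ∎

*Step 3. Comparison of $D$ and $D^*$.* Almost everywhere, $\pi_{ij}'=p_{ij}-p_{i,j+1}$, where $p_{i0}=p_{i,L_i+1}=0$. By (2.4), $\log\pi_{ij}$ is therefore $\tau^{-1}$-Lipschitz on $U_i$. Since $\log F$ is $1$-Lipschitz, $\log\pi^*_{ij}$ is $\lambda$-Lipschitz. It follows that
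$$\theta_{ij}:=\log(\pi_{ij}/\pi_{ij}^*)$$
is $\Lambda$-Lipschitz on $U_i$ and vanishes at $v_i$.

Let $u\in U_i$ and $x:=|u-v_i|$. If $\kappa_{i,j-1}<\kappa_{ij}$, then $p_{ij}(u)\le\tau^{-1}q_{ij}e^{x/\tau}$ and $p^*_{ij}(u)\ge q_{ij}\lambda e^{-\lambda x}/4$. Since $4/30<e^{-2}$, we get
$$\log\frac{p_{ij}(u)}{p^*_{ij}(u)}\le\Lambda x-2\le\theta_{ij}(u)+2\Lambda x-2\le\theta_{ij}(u)+\Lambda^2x^2-1.\tag{3.2}$$

The function $u\mapsto\theta_{i,s_i(u)}(u)$ has jumps, so we replace it by a Lipschitz majorant. Let $\zeta_i$ be the distance from $v_i$ to the nearest breakpoint of $\ell_i$ in $U_i$, with $\zeta_i=\infty$ if there is none. Define
$$\Phi_i(u):=\theta_{i,s_i(v_i)}(u)+2\Lambda\big(2|u-v_i|-\zeta_i\big)_+.$$
If $s_i(u)\ne s_i(v_i)$, then $\zeta_i\le x$, and the last term is at least $2\Lambda x$. Since $|\theta_{ij}(u)|\le\Lambda x$ for all $j$, we have in all cases
$$\theta_{i,s_i(u)}(u)\le\Phi_i(u).\tag{3.3}$$
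The functions $\Phi_i$ are independent and $5\Lambda$-Lipschitz, and $\Phi_i(v_i)=0$.

Next we bound $\mathbb E\Phi_i(u)$. By (2.4), $\sum_jp_{ij}\le1/\tau$ on $U_i$. So $\mathbb P\{\zeta_i\le y\}\le2y/\tau$, which gives $\mathbb E(2x-\zeta_i)_+\le4x^2/\tau$. With the random index $j=s_i(v_i)$, put
$$\eta:=\log\frac{\pi_{ij}(u)}{\pi_{ij}(v_i)},\qquad\eta^*:=\log\frac{\pi^*_{ij}(u)}{\pi_{ij}(v_i)}.$$
Then $\theta_{i,s_i(v_i)}(u)=\eta-\eta^*$ and $\mathbb Ee^\eta=\mathbb Ee^{\eta^*}=1$. Jensen's inequality gives $\mathbb E\eta\le0$. Since $|\eta^*|\le\lambda x$, Hoeffding's lemma gives $1\le\exp\{\mathbb E\eta^*+\lambda^2x^2/2\}$. Therefore
$$\mathbb E\Phi_i(u)\le\lambda^2x^2/2+8\Lambda x^2/\tau\le\Lambda^2x^2.\tag{3.4}$$

Let
$$\Xi:=\sup_{u\in B}\sum_i\big(\Phi_i(u_i)-\mathbb E\Phi_i(u_i)\big).$$
By (3.2)–(3.4), every strict local minimizer with $Mw\in B$ satisfies
$$\log\frac{D([w])}{D^*([w])}\le\Xi+2\Lambda^2r^2-(d(w)-1).\tag{3.5}$$

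*Step 4. Conclusion.* Let $\epsilon_i$ be independent Rademacher variables. We use the contraction inequality in the one-sided form obtained in the proof of Theorem 4.12 of [13]. It states that, for convex increasing $G$, the quantity $\mathbb EG(\sup_x\sum_i\epsilon_ix_i)$ does not increase when each coordinate $x_i$ is replaced by a $1$-Lipschitz function of $x_i$ vanishing at $0$.

Symmetrization, contraction and Jensen's inequality with $\mathbb E|g_i|=\sqrt{2/\pi}$ give
$$\begin{aligned}\mathbb Ee^\Xi&\le\mathbb E\exp\Big\{2\sup_{u\in B}\sum_i\epsilon_i\Phi_i(u_i)\Big\}\le\mathbb E\exp\Big\{10\Lambda\sup_{u\in B}\langle\epsilon,u-v\rangle\Big\}\\&\le\mathbb E\exp\Big\{13\Lambda\sup_{u\in B}\langle g,u-v\rangle\Big\}.\end{aligned}$$
The last supremum is an $r$-Lipschitz function of $g$ with mean $\omega(B)$. By Gaussian concentration,
$$\mathbb Ee^\Xi\le\exp\{13\Lambda\bar\omega+85\Lambda^2r^2\}.$$

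Let $Z_B$ be the part of the sum $Z_U$ with $Mw\in B$. Let $\Theta$ be the sum of $D^*([w])/D([w])$ over the same minimizers. By (3.1) and Lemma 1, $\mathbb E\Theta\le1$. By (3.5), $Z_B\le\Theta\exp\{\Xi+2\Lambda^2r^2\}$. The Cauchy–Schwarz inequality now yields
$$\big(\mathbb EZ_B^{1/2}\big)^2\le\exp\{13\Lambda\bar\omega+87\Lambda^2r^2\}.$$
It remains to note that $Z_U^{1/2}\le\sum_BZ_B^{1/2}$. ∎

**Proof of Theorem 3.** The constants $C$ below depend only on $K$ and $V$.

*Step 1.* We use two known facts about the fat-shattering dimension of a class $\mathcal G$ of functions into $[-1,1]$ (see [1], and [2], Theorems 12.8 and 12.10). Let $0<\rho\le1$. First, on any $n$ points $\mathcal G$ has a $\rho$-net in the sup-norm whose log-cardinality is at most $A(1+\mathrm{fat}_{\rho/A}(\mathcal G))\log^2(en/\rho)$. Second, $\mathrm{fat}_\rho(\mathcal G)\le A\sup_QH_Q(\mathcal G,\rho/A)$.

By Example 1, $M\Sigma$ therefore has a $(\sigma/6)$-net $\mathcal N$ in the sup-norm with
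$$\log|\mathcal N|\le C\sigma^{-\alpha}\log^2(en/\sigma).$$
Put $t':=t+\log(3|\mathcal N|)$. Fix $v\in\mathcal N$, and let
$$U_i:=[v_i-\sigma/6,\ v_i+\sigma/6],\qquad\tilde U_i:=[v_i-\sigma/3,\ v_i+\sigma/3].$$

*Step 2.* At most one of the breakpoints $\beta_j+\xi_i$ lies in $\tilde U_i$. Let $E$ be the set of those $i$ for which one does. We condition on $E$, on the index $j$ of this breakpoint for each $i\in E$, and on the values $\xi_i$ for $i\notin E$. The variables $\xi_i$, $i\in E$, remain independent.

Replace each function $\varphi(\cdot-\xi_i)$ by the piecewise linear function that agrees with it on $\tilde U_i$ and has no breakpoints elsewhere. This does not change $R$ near any $w$ with $Mw\in U$. The terms with $i\notin E$ become fixed affine functions of $w$, which we absorb into $\langle c,w\rangle$.

For $i\in E$, by (2.1), the conditional density of the remaining breakpoint lies between $3/(4\sigma)$ and $3/\sigma$ on $\tilde U_i$. So the breakpoint falls on each side of any $u\in U_i$ with probability at least $1/8$. Thus (2.4) holds with $\tau=\sigma/24$.

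We apply Theorem 2 to the rows of $M$ indexed by $E$. The covering is chosen as in the proof of Theorem 1, using the entropy bound of Example 1 for the empirical measure of these $|E|$ examples. With probability at least $1-e^{-t'}$, we obtain
$$d(w)\le1+C\big(\sqrt{|E|}/\sigma\big)^\gamma+2t'\quad\text{for all }w\in\mathcal W\text{ with }Mw\in U.\tag{3.6}$$
If $E$ is empty, the modified cost is affine and $d(w)=1$.

*Step 3.* Let $m_1$ be the number of $i$ with $\beta_L+\xi_i\ge v_i-\sigma/3$, and let $m_2$ be the number of $i$ with $\beta_L+\xi_i>v_i+\sigma/6$. Then $|E|\le m_1$, and $m_2\le m(w)$ whenever $Mw\in U$.

Put $\mu:=\mathbb Em_2$. By (2.1), $\mathbb Em_1\le e^{1/2}\mu$. Both counts are sums of independent indicators, so $\mathbb Ee^{m_1}\le e^{3\mu}$ and $\mathbb Ee^{-m_2}\le e^{-\mu/2}$. With probability at least $1-2e^{-t'}$, we therefore have $m_1\le3\mu+t'$ and $m_2\ge\mu/2-t'$. On this event,
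$$|E|\le6m(w)+7t'\qquad\text{whenever }Mw\in U.$$
We substitute this into (3.6) and use
$$(\sqrt{t'}/\sigma)^\gamma=(t')^{\gamma/2}(\sigma^{-\alpha})^{1-\gamma/2}\le t'+\sigma^{-\alpha}.$$
A union bound over $v\in\mathcal N$ completes the proof. ∎

**Proof of Theorem 4.** *Step 1.* Let $\eta>0$ be a small absolute constant, to be chosen below. Let $q\ge3$ be the largest prime such that
$$q^{2\nu}\le\eta n\qquad\text{and}\qquad q^{2\nu+1}\sigma^2\le\eta n.\tag{3.7}$$
If there is no such prime, the minimum in the theorem is bounded by a constant depending on $\nu$, and a class with a single function suffices.

Let $S$ be the projective space of dimension $\nu$ over the field with $q$ elements. It has $T=(q^{\nu+1}-1)/(q-1)\in[q^\nu,2q^\nu]$ points and $T$ hyperplanes. By Bertrand's postulate, it is enough to prove that $d(f_w;1/4)\ge T/2$.

Let $h_k$ equal $-1$ on the $k$-th hyperplane and $1$ elsewhere. A shattered set is linearly independent and lies in a hyperplane, so the VC-dimension is at most $\nu$.

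Each hyperplane contains $T_1=(q^\nu-1)/(q-1)$ points, and each point lies on $T_1$ hyperplanes. Two distinct hyperplanes share $T_1-q^{\nu-1}$ points. Put $\delta:=1-2T_1/T\in[1/3,1)$, and let $\bar w$ be the uniform weight vector. For $w\in\Sigma$, the vector $z$ with coordinates $z_x:=f_w(x)-\delta$ then satisfies
$$\sum_xz_x=0,\qquad\|z\|_2^2=4q^{\nu-1}\|w-\bar w\|_2^2.\tag{3.8}$$
Since $\delta\neq0$, these identities also show that the $h_k$ are linearly independent.

Let $\rho:=\min\{\sigma,1/(4\sqrt q)\}$. If $\|z\|_2\le\rho$, then $\|w-\bar w\|_1\le\sqrt T\,\|w-\bar w\|_2\le1/4$. Any $d$ classifiers then carry weight at most $d/T+1/4$, so $d(f_w;1/4)\ge T/2$. It remains to find a local minimizer with $\|z\|_2\le\rho$.

*Step 2.* Let $X$ be uniform on $S$, let $Y=1$, and put $r:=n/T$. Define
$$\pi(u):=\mathbb P\{u-\delta<\xi_1<u\},\qquad N_x(u):=\mathrm{card}\{i:X_i=x,\ u-\delta<\xi_i<u\},$$
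and $\zeta_x:=\sup_u|N_x(u)/r-\pi(u)|$. The number of $i$ with $X_i=x$ has mean $r$ and variance at most $r$. The Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on this number, gives $\mathbb E\zeta_x^2\le A/r$. Hence, with probability at least $1/2$,
$$\|\zeta\|_2^2\le2AT^2/n.$$
By (3.7), $1/r\le T^2/n\le64\eta\rho^2/\sigma^2$. For small enough $\eta$, we therefore have on this event
$$\|\zeta\|_2\le\rho/(24\sigma)\qquad\text{and}\qquad r\rho^2>48\sigma^2.$$

For $|y|\le\sigma$ the logistic density satisfies $p(y)\ge0.19/\sigma$. Since $\delta\ge5\sigma$, it also satisfies $p(\delta+y)\le e^{-4}/\sigma$. So
$$-\pi'(\delta+y)=p(y)-p(\delta+y)\ge1/(6\sigma).$$
Using $\sum_xz_x=0$, we get for $\|z\|_2=\rho$
$$\begin{aligned}R(w)-R(\bar w)&=\langle c,w-\bar w\rangle-\sum_x\int_0^{z_x}N_x(\delta+y)\,dy\\&\ge-2\sigma+r\Big(\frac{\rho^2}{12\sigma}-\rho\|\zeta\|_2\Big)>0.\end{aligned}$$
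Thus the minimum of $R$ on the compact set $\{w\in\Sigma:\|z\|_2\le\rho\}$ is attained at a point with $\|z\|_2<\rho$. This point is a local minimizer on $\Sigma$. ∎

## 4. An application to learning algorithms

### 4.1. Breaking the ties

Consider the systems of equations that consist of $\sum_kz_k=0$ and some of the equations $z_k=0$ and $(Mz)_i=0$. Let $\mathcal D$ be the finite set of unit vectors that span the solution space of such a system. We call $c$ *generic* if
$$\langle c,z\rangle+\sum_i\kappa_i(Mz)_i\ne0$$
for all $z\in\mathcal D$ and all choices of slopes $\kappa_1,\dots,\kappa_n$ of $\varphi$. A vector drawn from any distribution with a density is almost surely generic.

**Lemma 2.** *If $c$ is generic, then every local minimizer of $R$ is strict.*

**Proof.** The hyperplanes $z_k=0$ and $(Mz)_i=0$ cut the cone of feasible directions at a local minimizer $w$ into pointed polyhedral cones. The extreme rays of these cones are spanned by vectors from $\mathcal D$. On each cone, $R(w+z)-R(w)$ coincides with a linear function for small $z$. This function is nonnegative on the extreme rays, and it does not vanish on them because $c$ is generic. So it is positive at every nonzero point of the cone. ∎

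### 4.2. The output of DOOM-LP

Assign to each example one of the closed intervals of linearity of $\varphi$. The corresponding *cell* is the set of $w\in\Sigma$ such that each $(Mw)_i-\xi_i$ lies in its assigned interval. The cost $R$ is affine on every cell.

Applied to $R$, DOOM-LP starts from a nonempty cell and finds a vertex of it that minimizes $R$. It then reassigns each example whose margin is at a breakpoint to the other adjacent interval, and repeats. It stops when two consecutive cells have the same minimum. In [11] the result is described as an approximate local minimum, and indeed the stopping rule inspects only two of the cells that meet at the vertex. After the perturbation, these two are enough.

**Theorem 5.** *Let $c$ be generic. Almost surely, from every initial cell, DOOM-LP stops at a strict local minimizer of $R$. Hence Corollary 1 and, under its assumptions, Theorem 3 hold for its outputs from all initial cells simultaneously.*

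**Proof.** There are finitely many cells, and the minimum strictly decreases until the algorithm stops. So it stops, having found a vertex $w$ that minimizes $R$ on both of the last two cells.

Let $J$ be the support of $w$, and let $I$ be the set of examples whose margins are at breakpoints. Since $w$ is a vertex, no $z\ne0$ supported on $J$ satisfies $\sum_kz_k=0$ and $(Mz)_i=0$ for all $i\in I$. So a subset of $I$ forms a basis with $J$, and by (G) this subset is $I$ itself. Consequently, the numbers
$$z_k\ \ (k\notin J),\qquad(Mz)_i\ \ (i\in I)$$
are linear coordinates on the space $\{z:\sum_kz_k=0\}$.

For small $z$, the increment $R(w+z)-R(w)$ is a sum of positively homogeneous functions, each depending on one coordinate. The only feasibility conditions are $z_k\ge0$ for $k\notin J$. A short step along any feasible coordinate half-axis stays in one of the last two cells. So each of these functions is nonnegative at the feasible values of its coordinate, and $w$ is a local minimizer.

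By Lemma 2, $w$ is strict. It is therefore the only minimizer on the last cell, and so it is the output. ∎

For the cost (1.2), the perturbation changes the normalized objective $R/(n\delta)$ by at most $(\sum_i|\xi_i|+\|c\|_\infty)/(n\delta)$, uniformly in $w$. For centered logistic variables and small $c$, this is of order $\sigma/\delta$. If $\sigma=\delta/(8\log n)$, then with probability at least $1-2/n$ all $|\xi_i|\le\delta/4$, and so
$$m(w)\le nP_n\{yf_w(x)\le5\delta/4\}.$$
Theorem 3 then bounds the dimension of the output in terms of its ordinary empirical margin distribution, although the algorithm contains no penalty for the dimension.

## References

[1] N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler (1997) Scale-sensitive dimensions, uniform convergence, and learnability, *J. ACM* **44**, 615–631.

[2] M. Anthony, P. Bartlett (1999) *Neural Network Learning: Theoretical Foundations*, Cambridge University Press.

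[3] J.-M. Azaïs, M. Wschebor (2009) *Level Sets and Extrema of Random Processes and Fields*, Wiley.

[4] A. Belloni, V. Chernozhukov (2011) $\ell_1$-penalized quantile regression in high-dimensional sparse models, *Ann. Statist.* **39**, 82–130.

[5] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss (2019) On representer theorems and convex regularization, *SIAM J. Optim.* **29**, 1260–1281.

[6] A. Grønlund, K. G. Larsen, A. Mathiasen (2019) Optimal minimal margin maximization with boosting, arXiv:1901.10789.

[7] D. Haussler (1995) Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension, *J. Combin. Theory Ser. A* **69**, 217–232.

[8] M. M. Høgsgaard (2026) Tight generalization bound for AdaBoost, arXiv:2607.26838.

[9] V. Koltchinskii, D. Panchenko (2002) Empirical margin distributions and bounding the generalization error of combined classifiers, *Ann. Statist.* **30**, 1–50.

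[10] V. Koltchinskii, D. Panchenko (2005) Complexities of convex combinations and bounding the generalization error in classification, *Ann. Statist.* **33**, 1455–1496.

[11] V. Koltchinskii, D. Panchenko, F. Lozano (2003) Bounding the generalization error of convex combinations of classifiers: balancing the dimensionality and the margins, *Ann. Appl. Probab.* **13**, 213–252; arXiv:math/0405345.

[12] K. G. Larsen, N. Schalburg (2025) Tight margin-based generalization bounds for voting classifiers over finite hypothesis sets, arXiv:2511.20407.

[13] M. Ledoux, M. Talagrand (1991) *Probability in Banach Spaces*, Springer.

[14] Y. Li, J. Zhu (2008) $L_1$-norm quantile regression, *J. Comput. Graph. Statist.* **17**, 163–185.

[15] M. Meyer, M. Woodroofe (2000) On the degrees of freedom in shape-restricted regression, *Ann. Statist.* **28**, 1083–1104.

[16] R. Schapire, Y. Freund, P. Bartlett, W. S. Lee (1998) Boosting the margin: a new explanation for the effectiveness of voting methods, *Ann. Statist.* **26**, 1651–1686.

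[17] D. Spielman, S.-H. Teng (2004) Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time, *J. ACM* **51**, 385–463.

[18] A. W. van der Vaart, J. Wellner (1996) *Weak Convergence and Empirical Processes*, Springer.
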